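# Minimax Regret with Structured Measurements: The Cost of Adaptively Chosen Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian optimization with structured measurements, each query returns an element of a Hilbert space, so the same data can serve many objectives. Wang and Jones proved regret rates for this model with linear, Gaussian and Matérn input kernels and an output operator of finite rank. We remove the rank and trace conditions and determine the minimax regret up to logarithmic factors. The main result concerns linear objectives that may react to past measurements. For linear and Gaussian kernels the regret is $\tilde\Theta(n_T^{1/4}\sqrt T)$, where $n_T$ is the effective rank of the output operator. The earlier analysis pays the square root of the rank. For Matérn kernels and output eigenvalues of order $j^{-a}$, the regret is $\tilde\Theta(T^{1/2+1/(2p+2)})$, where $p=\min\{s,(s+a+1)/2,2a+1\}$ and $s=2\nu/d$. We also obtain the optimal rates for linear objectives fixed in advance and for Lipschitz objectives. The three rates can all differ.

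## 1 Introduction

Many expensive experiments produce a trajectory or a field, from which a score is then computed. In building control, for example, a heating profile is integrated against a price signal. When the price changes, old profiles remain informative about the new objective.

Wang and Jones [1] model such problems in a vector-valued reproducing kernel Hilbert space (RKHS). Their regret bound contains the log-determinant of an operator-valued Gram matrix and so requires a trace-class kernel. For separable kernels with a finite-rank output operator, their Theorem 3 gives the rates

$$
\sqrt T\log T,\qquad \sqrt T(\log T)^{d+1},\qquad T^{\frac12+\frac{d(d+1)}{2\nu+d(d+1)}}\log T
$$

for linear, Gaussian and Matérn input kernels. When the output operator is a projection of rank $n$, these rates hide a factor $\sqrt n$. Their argument controls the whole error vector, so it extends to changing linear objectives and to Lipschitz objectives.

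We ask how much of the dependence on the output space is necessary. The answer depends on how the objectives are chosen. A price that reacts to measured consumption can align itself with the estimation error, whereas a price scheduled in advance cannot.

**Contributions.**

1. **Optimal regret for adaptive objectives.** We prove upper and lower bounds that match up to logarithms (Theorem 4). For linear and Gaussian kernels, the factor $\sqrt n$ becomes $n^{1/4}$. For Matérn kernels there are three regimes, one of which depends jointly on input smoothness and output decay.
2. **Confidence bounds without a trace condition.** We describe the error along the announced objectives by a short list of corrections at each spatial scale (Theorem 1). An information argument running from fine to coarse scales charges each correction only for the dimension of its own scale (Lemma 1).
3. **Comparison of objective classes.** The same estimator is optimal, up to logarithms, for oblivious linear objectives and for Lipschitz objectives. Our results include the identity output operator, which is used in the experiments of [1] but is not trace class in infinite dimension.

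### 1.1 Related work

**Vector-valued measurements.** The closest works are [1] and its finite-dimensional predecessor [2]. Both prove upper bounds through confidence balls for the full output.

**Scalar kernel bandits.** For one fixed linear objective, projecting the measurements gives a scalar problem. Its Matérn exponent $(\nu+d)/(2\nu+d)$ is known [3, 4], with recent refinements in [5], and we claim no novelty for that case. Local polynomial methods for scalar bandits appear in [6, 7].

**Changing objectives.** Our oblivious bound is a kernel analogue of cross-learning between contexts [8]. With scalar feedback, the dimension-free rate $T^{3/4}$ goes back to Abe and Long [9], and Jin [10] studies minimax regret under adaptively chosen action sets. Queries that exploit estimation noise are the subject of adaptive data analysis [11]. We know of no earlier minimax rate for vector feedback with adaptive objectives.

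**Techniques.** The estimator combines hyperbolic-cross approximation [12] with the self-normalized bound and rare updates of [13]. Indexing experts by the mistakes of an online learner follows [14]. Lemma 1 builds on the information ratio [15] and its conversion into frequentist algorithms [16, 17]. A different chaining scheme for bandit feedback appears in [18].

## 2 Problem formulation

**Protocol.** Let $\mathcal X=[0,1]^d$ and $T\ge2$. An unknown map $f$ is observed through a known bounded operator $M$ into a separable Hilbert space $\mathcal M$. Write $g=Mf$. In round $t$, the environment announces $\Psi_t:\mathcal M\to\mathbb R$. The learner then chooses $x_t$, possibly at random, and receives $y_t=g(x_t)+\delta_t$. We consider three classes of environments.

- **Oblivious:** $\Psi_t=\langle m_t,\cdot\rangle$ with $\|m_t\|\le1$. The sequence is fixed beforehand and revealed online.
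- **Adaptive:** $\Psi_t=\langle m_t,\cdot\rangle$ with $\|m_t\|\le1$. Here $m_t$ may be a randomized function of $f$ and of the earlier queries and measurements.
- **Lipschitz:** $\Psi_t$ is any adaptively chosen 1-Lipschitz function.

Let $\mathcal G_t$ be the $\sigma$-field of everything up to and including the announcement of $\Psi_t$.

**Assumption 1 (Observation model).** For every $v\in\mathcal M$, $\mathbb E[e^{\langle v,\delta_t\rangle}\mid\mathcal G_t,x_t]\le e^{\sigma^2\|v\|^2/2}$.

This is the noise assumption of [1]. By separability it extends to $\mathcal G_t$-measurable $v$.

If $f$ ranges over the ball of radius $\Gamma$ in the RKHS of $G\otimes B$, then $g$ ranges over the ball of radius $\Gamma$ for $G\otimes B_M$, where $B_M=MBM^*$ [19]. We write this ball in coordinates.

**Assumption 2 (Regularity).** The kernel $G$ is linear, Gaussian, or Matérn with smoothness $\nu>0$. Moreover, $B_M=\sum_jb_je_je_j^*\neq0$ with orthonormal $e_j$ and $b_1\ge b_2\ge\cdots$, and

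$$
g=\sum_jg_je_j,\qquad \sum_j\|g_j\|_G^2/b_j\le\Gamma^2 .
$$

If the rank is finite, the sums stop there and we set the later $b_j$ to zero.

**Remark 1.** All nonzero compact positive operators are allowed, as is the identity. Since $B_M\preceq\|B_M\|I$, the upper bounds for the identity apply to every bounded $B_M$.

**Performance metric.** With $F_t=\Psi_t\circ g$, the regret is

$$
\mathcal R_T=\sum_{t=1}^T\Big(\max_xF_t(x)-F_t(x_t)\Big).
$$

The minimax regret $\mathcal R_T^*$ of a class is the infimum over learners of the supremum of $\mathbb E\mathcal R_T$ over $g$, the noise and the environment. The rates involve

$$
s=2\nu/d,\qquad n_T=\min\{J\ge1:\ Tb_{J+1}\le J\}.
$$

A projection of rank $n$ has $n_T=\min\{n,T\}$. If $b_j\asymp j^{-a}$ with $a\ge0$, then $n_T\asymp T^{1/(a+1)}$.

**Constants.** The letters $c$ and $c'$ denote sufficiently large and sufficiently small positive constants, which may change between occurrences. They depend only on $G,d,\Gamma,\sigma,b_1$ and, when polynomial decay is assumed, on its exponent and constants. Tildes hide powers of $\log T$. Operators $\mathbb R^r\to\mathcal M$ carry the Hilbert–Schmidt norm.

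## 3 Confidence bound in measurement space

**Discretization.** The three kernels have Hölder continuous feature maps. Hence there is a finite set $\mathcal X_T$ with $\log|\mathcal X_T|\le c\log T$ that is a $1/T$-net for the distance $\|G(x,\cdot)-G(x',\cdot)\|_G$. Our algorithms query only $\mathcal X_T$. Restricting the maximum in $\mathcal R_T$ to this set changes the regret by at most $c$.

**Local features.** For $0\le\ell\le L$, let $\mathcal P_\ell$ be the dyadic partition of $\mathcal X$ into $N_\ell=2^{d\ell}$ cubes. Each cell $C$ has features $\psi_C:C\to\mathbb R^r$ of norm at most one.

- For the linear kernel, $L=0$ and $\psi(x)=x/\sqrt d$.
- For the Gaussian kernel with length scale $l$, $L=0$. The features are $e^{-|x|^2/(2l^2)}x^k/(l^{|k|}\sqrt{k!})$ for multi-indices $|k|\le c\log T$, so $r=O(\log^dT)$.
- For the Matérn kernel, the features are the monomials of degree at most $\lfloor\nu+d/2\rfloor$, rescaled to $C$ and divided by $\sqrt r$.

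Let $\mathcal V_\ell$ be the space of real functions that are linear in $\psi_C$ on each $C\in\mathcal P_\ell$. These spaces increase with $\ell$.

**Parameters.** The table defines a budget $Q$ and output cutoffs $J_0\ge\dots\ge J_L$.

| Class | $Q$ (linear, Gaussian) | $p$ (Matérn) | $J_\ell$ |
|---|---|---|---|
| Oblivious | $1$ | $s$ | $\infty$ |
| Adaptive | $\sqrt{n_T}$ | $\min\{s,\frac{s+a+1}2,2a+1\}$ | $\max\{Q/N_\ell,\ Q^2/N_\ell^3\}$ |
| Lipschitz | $n_T$ | $\min\{s,a\}$ | $Q/N_\ell$ |

For the Matérn upper bounds we suppose $b_j\le cj^{-a}$, which always holds with $a=0$. We take the least $L$ with $N_L\ge T^{1/(p+1)}$ and set $Q=N_L$. In all cases, put

$$
\epsilon=\sqrt{Q/T},\qquad\beta_0=c\sqrt{r\log(T/\zeta)},\qquad\beta=c(L+1)^2\beta_0,
$$

where $\zeta\in(0,1)$ is a failure probability.

**Estimator.** Each cell keeps an initially empty set $D_C$ of rounds and the matrix

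$$
V_C=I+\sum_{\tau\in D_C}\psi_C(x_\tau)\psi_C(x_\tau)^\top.
$$

After each round, $D_C$ is *refreshed* to contain all visits to $C$ if this would more than double $\det V_C$. For $x\in C\in\mathcal P_\ell$ and a scalar or vector sequence $(v_\tau)$, define

$$
(S_\ell v)(x)=\sum_{\tau\in D_C}v_\tau\,\psi_C(x_\tau)^\top V_C^{-1}\psi_C(x),\qquad w_\ell(x)=\|V_C^{-1/2}\psi_C(x)\|.
$$

For a function $v$ we use $v_\tau=v(x_\tau)$. These objects are evaluated at the start of the current round. Set $S_{-1}=0$.

With $J_{-1}=\infty$ and $J_{L+1}=0$, let $\Pi_\ell$ project onto the span of $\{e_j:J_{\ell+1}<j\le J_\ell\}$ for $-1\le\ell\le L$. The estimator and its width are

$$
\hat g_t=\sum_{\ell=0}^LS_\ell\Pi_\ell y,\qquad
u_t(x)=\epsilon+\sum_{\ell=0}^L\Big(\epsilon\sqrt{|D_{C_\ell(x)}|}+\sqrt{Q/N_\ell}\Big)w_\ell(x),
$$

where $C_\ell(x)\in\mathcal P_\ell$ contains $x$. Leading output coordinates are thus fitted on finer partitions.

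**Corrections.** An adaptive $m_t$ may point along an error larger than this width. We encode such errors as follows.

Each $C\in\mathcal P_i$ has *registers* $\Theta_{\ell,C}:\mathbb R^r\to\mathcal M$ for $-1\le\ell\le i$, initially zero. The register $\Theta_{i,C}$ is reset to zero whenever $C$ is refreshed. In round $t$, define *probes* at $x\in C$ and step sizes by

$$
\begin{aligned}
v_{\ell,i}(x)&=m_t\psi_C(x)^\top,&\eta_{\ell,i}&=\epsilon\qquad(\ell<i),\\
v_{i,i}(x)&=m_t\big(V_C^{-1/2}\psi_C(x)\big)^\top/w_i(x),\qquad&\eta_{i,i}&=\beta_0\sqrt{Q/N_i},
\end{aligned}
$$

with $0/0=0$. Every probe has norm at most one. A level-$i$ *correction* $(t,\ell,x,\pm)$, with $x\in\mathcal X_T$, adds $\pm\eta_{\ell,i}v_{\ell,i}(x)$ to $\Theta_{\ell,C_i(x)}$ in round $t$.

Let $\mathcal Z_i$ be the set of multisets of at most $k_i=\lceil c\,r(Q/N_i)\log T\rceil$ level-$i$ corrections. A *script* is a tuple $z=(z_0,\dots,z_L)$ with $z_i\in\mathcal Z_i$. Its *$t$-prefix* consists of its corrections in rounds up to $t$. There are polynomially many possible corrections, so $\mathcal Z_{\ge i}=\prod_{j\ge i}\mathcal Z_j$ satisfies

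$$
\log|\mathcal Z_{\ge i}|\le c\,r(Q/N_i)\log^2T.\tag{1}
$$

After executing the $t$-prefix of $z$, put $\hat\Delta_{\ell,i}(x)=\langle\Theta_{\ell,C_i(x)},v_{\ell,i}(x)\rangle$ and

$$
H_{t,z}=\langle m_t,\hat g_t\rangle+\sum_{i=0}^Lh_{t,i}(z_i),\qquad
h_{t,i}(z_i)=\sum_{\ell<i}(I-S_\ell)\hat\Delta_{\ell,i}-w_i\hat\Delta_{i,i}.
$$

The learner can compute these functions for every script. Note that $h_{t,i}(z_i)\in\mathcal V_i$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. There is a $(\mathcal G_t)$-stopping time $\tau_*$ with $\mathbb P(\tau_*\le T)\le\zeta$ such that the following hold for all $t\le T$ with $t<\tau_*$ and all $x\in\mathcal X_T$.*

1. *Oblivious class: $|\langle m_t,g(x)-\hat g_t(x)\rangle|\le\beta u_t(x)$.*
2. *Lipschitz class: $\|g(x)-\hat g_t(x)\|\le\beta u_t(x)$.*
3. *Adaptive class: $|F_t(x)-H_{t,z^*}(x)|\le\beta u_t(x)$, for a single random script $z^*$ whose $t$-prefix is $\mathcal G_t$-measurable for every $t$.*

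*Moreover, every sequence of queries satisfies*

$$
\sum_{t=1}^Tu_t(x_t)^2\le c(L+1)^2rQ\log T.\tag{2}
$$

The proof is in Appendix A.

## 4 Algorithm and regret analysis

For the oblivious and Lipschitz classes we use the upper confidence rule

$$
x_t\in\arg\max_{x\in\mathcal X_T}\ \Psi_t(\hat g_t(x))+\beta u_t(x).\tag{3}
$$

For the adaptive class we must also learn $z^*$. Level $i$ has dimension at most $rN_i$ and, by (1), description length about $Q/N_i$. Multiplying the largest dimension by the total description length would lose a factor $N_L$. The next lemma lets us multiply them level by level.

**Lemma 1.** *Let $\mathcal A_0,\dots,\mathcal A_L$ be finite sets. For $z\in\prod_i\mathcal A_i$, let $H_z=h+\sum_ih_i(z_i)$, where $h$ is any function and $h_i(z_i)\in\mathcal V_i$. Let $U:\mathcal X_T\to[0,\infty)$ and $R>0$, and let $\bar q_i$ be positive distributions on $\mathcal A_{\ge i}$.*

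*There are a positive distribution $\pi$ on $\mathcal X_T$ and positive distributions $q_i'(\cdot\mid x,\xi)$ on $\mathcal A_{\ge i}$, indexed by $x\in\mathcal X_T$ and $\xi\in\{\pm1\}$, with the following property. For every $z$ and every $F:\mathcal X_T\to[-R,R]$ with $|F-H_z|\le U$,*

$$
\max F-\mathbb EF(x)<(L+2)\Big(2\epsilon+\frac r\epsilon\mathbb EU(x)^2\Big)+\sum_{i=0}^L\frac{rR^2N_i}\epsilon\,\mathbb E\log\frac{q_i'(z_{\ge i}\mid x,\xi)}{\bar q_i(z_{\ge i})},\tag{4}
$$

*where $x\sim\pi$ and $\mathbb E[\xi\mid x]=F(x)/R$.*

The proof, in Appendix B, shows that finding $(\pi,q')$ is a finite convex feasibility problem.

> **Algorithm 1: Optimization with multiscale corrections**
>
> Set $\zeta=1/T$ and $R=c\sqrt{\log T}$. Let $q_i$ be uniform on $\mathcal Z_{\ge i}$. For $t=1,\dots,T$:
>
> 1. Receive $m_t$. Let $\bar q_i$ be the law of the $t$-prefix under $q_i$.
> 2. Obtain $(\pi,q')$ from Lemma 1, applied to the sets of $t$-prefixes, the functions $H_{t,z}$ and $U=2\beta u_t$.
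> 3. Draw $x_t\sim\pi$ and observe $y_t$. Clip $\langle m_t,y_t\rangle/R$ to $[-1,1]$ and draw a sign $\xi_t$ with this mean.
> 4. For each $i$ and $z\in\mathcal Z_{\ge i}$, multiply $q_i(z)$ by $q_i'(\bar z\mid x_t,\xi_t)/\bar q_i(\bar z)$, where $\bar z$ is the $t$-prefix of $z$. Update the estimator.

Step 4 keeps each $q_i$ a positive probability distribution.

### 4.1 Regret analysis

**Theorem 2 (Upper bounds).** *Let Assumptions 1 and 2 hold. In the adaptive class, Algorithm 1 satisfies $\mathbb E\mathcal R_T=\tilde O(\sqrt{QT})$. In the other two classes, rule (3) satisfies, with probability at least $1-\zeta$,*

$$
\mathcal R_T\le c(L+1)^3\,r\log(T/\zeta)\sqrt{QT}.
$$

**Theorem 3 (Lower bounds).** *Under Assumptions 1 and 2, the following hold for sufficiently large $T$.*

1. *In the oblivious class, $\mathcal R_T^*\ge c'\sqrt T$. For the Matérn kernel, $\mathcal R_T^*\ge c'T^{\frac12+\frac1{2s+2}}$.*
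2. *In the adaptive class, $\mathcal R_T^*\ge c'n_T^{1/4}\sqrt T$. For the Matérn kernel with $b_j\asymp j^{-a}$, also $\mathcal R_T^*\ge c'T^{\frac12+\frac1{s+a+3}}$.*
3. *In the Lipschitz class, $\mathcal R_T^*\ge c'\sqrt{n_TT}$, even for an objective that is constant in time.*
4. *If only $\langle m_t,y_t\rangle$ is revealed, the oblivious minimax regret is at least $c'\sqrt{nT}$ for every integer $n\geq1$ with $n^2\le c'Tb_n$.*

These theorems are proved in Appendices C and D. Substituting the values of $Q$, with $\zeta=1/T$, and using $n_T\asymp T^{1/(a+1)}$ in the Matérn case gives the main result.

**Theorem 4 (Kernel specific minimax rates).** *Let Assumptions 1 and 2 hold. Up to powers of $\log T$, the minimax regret is as follows.*

| Class | Linear or Gaussian, any $(b_j)$ | Matérn, $b_j\asymp j^{-a}$, $a\ge0$ |
|---|---|---|
| Oblivious | $\sqrt T$ | $T^{\frac12+\frac1{2s+2}}$ |
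| Adaptive | $n_T^{1/4}\sqrt T$ | $T^{\frac12+\max\{\frac1{2s+2},\ \frac1{s+a+3},\ \frac1{4a+4}\}}$ |
| Lipschitz | $n_T^{1/2}\sqrt T$ | $T^{\frac12+\max\{\frac1{2s+2},\ \frac1{2a+2}\}}$ |

**Comparison with the finite-rank bounds.** For oblivious objectives, Theorem 2 gives the linear and Gaussian rates of [1], including their logarithms, for every bounded output operator. For adaptive objectives and a projection of rank $n\le T$, it replaces $\sqrt n$ by the optimal $n^{1/4}$. For the Matérn kernel with fixed finite rank we may take $a=s$. All three classes then have regret $\tilde\Theta(T^{(\nu+d)/(2\nu+d)})$, which is sublinear for every $\nu>0$. The rate stated in [1] is sublinear only when $2\nu>d(d+1)$.

**The intermediate regime.** The term $1/(s+a+3)$ is strictly largest when $a+1<s<3a+1$. For $d=1$, $\nu=5/2$ and $a=2$, the three classes have exponents $7/12$, $3/5$ and $2/3$.

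**The value of structured measurements.** With scalar feedback, Theorem 3(4) forces regret of order $T^{1/2+1/(2a+4)}$. If $a>0$ and $s>a+1$, structured measurements therefore give a polynomial improvement over every scalar-feedback method, even against adaptive objectives.

## 5 Conclusion and limitations

The cost of a large output space depends on the objectives. For linear and Gaussian kernels it is absent for oblivious linear objectives, a fourth root of the effective rank for adaptive ones, and a square root for Lipschitz ones. For Matérn kernels, adaptivity also couples input smoothness with output decay.

Algorithm 1 enumerates exponentially many scripts, and its guarantee is in expectation. We treat separable kernels, and the Matérn rates are shown to be sharp only for polynomial spectra or fixed finite rank. The lower bounds involving the spectrum use Gaussian noise on a subspace whose dimension may grow with $T$. Assumption 1 permits this, but a fixed bound on the trace of the noise covariance would define a different problem.

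## Appendix A. Proof for Theorem 1

If a function equals $\Theta\psi_C$ on $C$, we call $\Theta$ its coefficient on $C$.

**Lemma 2.** *There are approximations $P_\ell g$ with coordinates in $\mathcal V_\ell$ such that $\sup_x\|g(x)-P_Lg(x)\|\le c\epsilon$ and every coefficient of $P_\ell g$ has norm at most $c$. Set $P_{-1}g=0$. For $-1\le\ell<i\le L$, the coefficients $\Theta^*_{\ell,C}$ of $\Delta_{\ell,i}=\Pi_\ell(P_ig-P_{i-1}g)$ satisfy*

$$
\sum_{C\in\mathcal P_i}\|\Theta^*_{\ell,C}\|^2\le
\begin{cases}0&\text{(oblivious)},\\ c\epsilon^2Q/N_i&\text{(adaptive)},\\ c\epsilon^2&\text{(Lipschitz)}.\end{cases}\tag{5}
$$

*Proof.* In the oblivious class, $\Pi_\ell=0$ for $\ell<L$, which gives (5). In the other classes, $\Delta_{\ell,i}$ involves only coordinates $j>J_{\ell+1}\ge J_i$. We will use

$$
\sum_{j>J}\|g_j\|_G^2\le\Gamma^2b_{J+1}\qquad(J\ge0).\tag{6}
$$

*Linear and Gaussian kernels.* Expand each $g_j$ in the full feature series, with coefficient norm at most $c\|g_j\|_G$, and keep the $r$ chosen features. This is exact for the linear kernel. For the Gaussian kernel, the squares of the omitted features sum to at most $\sum_{k>c\log T}(d/l^2)^k/k!\le T^{-2}$. The first two claims follow from (6) with $J=0$.

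In the adaptive and Lipschitz classes $J_0=n_T$, so the left side of (5) is at most $cb_{n_T+1}\le cn_T/T$. This is the stated bound in both classes.

*Matérn kernel.* Let $\alpha=\nu+d/2$. The RKHS on $\mathbb R^d$ is the Sobolev space $H^\alpha$ with an equivalent norm [20, Corollary 10.13]. The Bramble–Hilbert lemma, including its fractional form [21], bounds the $H^\alpha$ distance of $v$ from our polynomials on the unit cube by $c|v|_{H^\alpha}$.

Let $P_\ell$ be the cellwise $L^2$ projection. It is bounded in the supremum norm uniformly in $\ell$. Sobolev embedding and rescaling give

$$
\sup_C|v-P_\ell v|^2\le cN_\ell^{-s}|v|^2_{H^\alpha(C)}.
$$

The squared seminorms on disjoint cells sum to at most the squared seminorm on $\mathcal X$. Hence

$$
\sum_{C\in\mathcal P_\ell}\sup_C|v-P_\ell v|^2\le cN_\ell^{-s}\|v\|_G^2.\tag{7}
$$

On each cell, the coefficient norm of a polynomial is at most $c$ times its supremum norm. Apply $P_\ell$ coordinatewise. Since $N_L^{-s}\le Q^{-p}\le\epsilon^2$, the first two claims follow.

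Next apply (7) at levels $i$ and $i-1$, or use boundedness of $P_0$ if $i=0$. Together with (6), this bounds the left side of (5) by $cN_i^{-s}J_i^{-a}$.

In the Lipschitz class, $N_i^{-s}(Q/N_i)^{-a}\le Q^{-p}\le\epsilon^2$. In the adaptive class, write $N_i=Q^\kappa$ with $\kappa\in[0,1]$. Then

$$
N_i^{-s}J_i^{-a}=(Q/N_i)\,Q^{-\phi(\kappa)},\qquad
\phi(\kappa)=1+(s-1)\kappa+a\max\{1-\kappa,\,2-3\kappa\}.
$$

The function $\phi$ is affine on $[0,\frac12]$ and on $[\frac12,1]$. Its values at $0,\frac12,1$ are $2a+1$, $(s+a+1)/2$ and $s$. Thus $\phi\ge p$, which proves (5). ∎

**Error decomposition.** The weights defining $(S_\ell v)(x)$ have squared sum at most $w_\ell(x)^2$. For $x\in C\in\mathcal P_\ell$, Cauchy–Schwarz and the definition of $V_C$ give

$$
\|(S_\ell v)(x)\|\le\sqrt{|D_C|}\,w_\ell(x)\max_{\mathcal X_T}\|v\|,\qquad
(I-S_\ell)(\Theta\psi_C)(x)=\Theta V_C^{-1}\psi_C(x).\tag{8}
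$$

The last vector has norm at most $\|\Theta\|w_\ell(x)$. The first inequality implies

$$
\max_{\mathcal X_T}\|v\|\le\epsilon\quad\Longrightarrow\quad\|(I-S_\ell)v(x)\|\le u_t(x)\ \text{ on }\mathcal X_T.\tag{9}
$$

Writing $\Pi_\ell g=\Pi_\ell P_\ell g+\sum_{i>\ell}\Delta_{\ell,i}+\Pi_\ell(g-P_Lg)$, we obtain

$$
g-\hat g_t=\sum_{i=0}^L\Big(\sum_{\ell<i}(I-S_\ell)\Delta_{\ell,i}-S_i\Pi_i\delta\Big)+\rho_t,\tag{10}
$$

where $\rho_t=\sum_{\ell=-1}^L(I-S_\ell)\Pi_\ell(P_\ell g+g-P_Lg)$. By Lemma 2, (8) and (9), $\|\rho_t(x)\|\le c(L+1)u_t(x)$.

**Noise.** On $C\in\mathcal P_i$,

$$
(S_i\Pi_i\delta)(x)=W_CV_C^{-1/2}\psi_C(x),\qquad W_C=\sum_{\tau\in D_C}\Pi_i\delta_\tau\,\psi_C(x_\tau)^\top V_C^{-1/2}.
$$

We use [13, Theorem 1]. For predictable $\psi_\tau$ and conditionally $\sigma$-sub-Gaussian scalars $\eta_\tau$, it states that with probability at least $1-\zeta'$, at all times,

$$
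\Big\|V^{-1/2}\sum_\tau\eta_\tau\psi_\tau\Big\|^2\le\sigma^2\big(\log\det V+2\log(1/\zeta')\big),\qquad V=I+\sum_\tau\psi_\tau\psi_\tau^\top.
$$

Take $\psi_\tau=\psi_C(x_\tau)$ on visits to $C$ and zero otherwise. Then $\log\det V\le r\log(1+T)$.

In the oblivious class, apply this to every cell and each of the $T$ fixed directions $\Pi_im_t$. In the other classes, apply it to every cell and each coordinate $j\le J_i$. There are polynomially many events. A union bound shows that, with probability at least $1-\zeta$, all rounds and cells satisfy

$$
\|W_C^*m_t\|\le\beta_0\quad\text{(oblivious)},\qquad\|W_C\|^2\le\beta_0^2J_i\quad\text{(otherwise)}.\tag{11}
$$

Let $\tau_*$ be the first round at whose start (11) fails, or $T+1$ if there is none. Parts 1 and 2 follow from (5) and (9)–(11).

**The true script.** Give register $\Theta_{\ell,C}$ the target $\Theta^*_{\ell,C}$ if $\ell<i$, and the target $W_C$ if $\ell=i$. In each round $t<\tau_*$, repeat the following step in a fixed order for as long as possible. If a register $\Theta$, with target $\Theta^*$ and step size $\eta$, has a probe $v$ at a point of $\mathcal X_T$ with

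$$
|\langle\Theta^*-\Theta,v\rangle|>\eta,
$$

apply the correction with the sign of this inner product. As in the perceptron argument, this lowers $\|\Theta^*-\Theta\|^2$ by more than $2\eta^2-\eta^2=\eta^2$.

We count the level-$i$ corrections.

- Registers with $\ell<i$ have fixed targets. By (5), they receive at most $c(L+1)Q/N_i$ corrections in total.
- If $J_i=Q/N_i$, then $\|W_C\|\le\eta_{i,i}$, so registers with $\ell=i$ receive none.
- Otherwise $J_i=Q^2/N_i^3$. Between refreshes $W_C$ is fixed, and its register receives at most $\beta_0^2J_i/\eta_{i,i}^2=Q/N_i^2$ corrections. There are $N_i$ cells, each refreshed at most $r\log_2(1+T)$ times.

Since $L\le c\log T$, the total is at most $k_i$. The corrections therefore form a script $z^*$, and its $t$-prefix is $\mathcal G_t$-measurable.

After the corrections of round $t$, everywhere on $\mathcal X_T$,

$$
|\langle m_t,\Delta_{\ell,i}\rangle-\hat\Delta_{\ell,i}|\le\epsilon\quad(\ell<i),\qquad
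|\langle m_t,S_i\Pi_i\delta\rangle-w_i\hat\Delta_{i,i}|\le\beta_0\sqrt{Q/N_i}\,w_i.
$$

Pairing with $m_t$ commutes with $S_\ell$, so (9) and (10) give part 3.

**Sum of widths.** Let $V_C^+$ be the matrix formed from all earlier visits to $C$. Then $V_C\preceq V_C^+$ and $\det V_C^+\le2\det V_C$, which imply $V_C^+\preceq2V_C$. The rank-one determinant formula and the inequality $u\le2\log(1+u)$ on $[0,1]$ give

$$
\sum_{t:x_t\in C}w_\ell(x_t)^2\le2\sum_{t:x_t\in C}\psi_C(x_t)^\top(V_C^+)^{-1}\psi_C(x_t)\le4r\log(1+T).
$$

At each level there are $N_\ell$ cells, whose final visit counts sum to $T$. Hence

$$
\sum_t\big(\epsilon^2|D_{C_\ell(x_t)}|+Q/N_\ell\big)w_\ell(x_t)^2\le8rQ\log(1+T).
$$

Cauchy–Schwarz over the $2L+3$ terms of $u_t$ proves (2). ∎

## Appendix B. Proof for Lemma 1

**Reduction to an average.** The left side of (4) minus the right side is convex in $F$. For each $z$, the allowed $F$ form a possibly empty box, so it suffices to check its vertices. This leaves finitely many pairs $(z,F)$. If there are none, there is nothing to prove.

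For a fixed pair, the same difference is convex in the variables $\pi(x)$ and $\pi(x)q_i'(\cdot\mid x,\xi)$, because $(u,v)\mapsto u\log(u/v)$ is convex. These variables range over a convex set.

For finitely many real convex functions on a convex set, either all are negative at a common point, or some convex combination is nonnegative everywhere [22, Theorem 21.1]. It therefore suffices to fix an arbitrary law of an allowed pair $(Z,F)$ and find $(\pi,q')$ satisfying (4) on average.

**Decomposition from fine to coarse.** Let $x^*$ maximize $F$, let $\pi$ be the law of $x^*$, and draw $x\sim\pi$ independently of $(Z,F)$. Define the random functions

$$
Y_i=\mathbb E[H_Z\mid Z_{\ge i}]-\mathbb E[H_Z\mid Z_{>i}],\qquad
Y_i'=\mathbb E[F\mid Z_{\ge i}]-\mathbb E[F\mid Z_{>i}],
$$

where conditioning on $Z_{>L}$ is trivial. In $Y_i$, the function $h$ and all terms $h_j$ with $j>i$ cancel. Thus $Y_i\in\mathcal V_i$. Also $|Y_i-Y_i'|\le2U$ and $\sum_iY_i=H_Z-\mathbb EH_Z$. Consequently,

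$$
\mathbb E[F(x^*)-F(x)]=\mathbb E[(F-\mathbb EF)(x^*)]\le2\mathbb EU(x)+\sum_i\mathbb EY_i(x^*).\tag{12}
$$

**One level.** For $C\in\mathcal P_i$ with $\pi(C)>0$, let $\|\cdot\|_C$ be the norm of $L^2(\pi(\cdot\mid C))$. In this space $\mathcal V_i$ has dimension at most $r$. Let $\chi^2$ be the sum of squares of an orthonormal basis. Then $\|\chi\|_C^2\le r$, and $|v|\le\chi\|v\|_C$ on $C\cap\operatorname{supp}\pi$ for all $v\in\mathcal V_i$. By Cauchy–Schwarz,

$$
\begin{aligned}
\mathbb EY_i(x^*)&\le\sum_C\mathbb E\big[\mathbf 1_{\{x^*\in C\}}\chi(x^*)(\|Y_i'\|_C+2\|U\|_C)\big]\\
&\le\sum_C\sqrt{r\,\pi(C)\,\mathbb E\|Y_i'\|_C^2}+2\sqrt r\sum_C\pi(C)\|U\|_C\\
&\le\sqrt{rN_i\,\mathbb EY_i'(x)^2}+2\sqrt{r\,\mathbb EU(x)^2}.
\end{aligned}
$$

Let $\mathcal I_i$ be the conditional mutual information of $Z_{\ge i}$ and $\xi$ given $x$. Orthogonality of martingale differences and Pinsker's inequality give

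$$
\mathbb EY_i'(x)^2\le\sum_{x'}\pi(x')\operatorname{Var}\big(\mathbb E[F(x')\mid Z_{\ge i}]\big)\le2R^2\mathcal I_i.
$$

Insert these bounds into (12), and use $\sqrt{2u}\le\epsilon/2+u/\epsilon$ and $2\sqrt u\le\epsilon+u/\epsilon$. This yields

$$
\mathbb E[F(x^*)-F(x)]\le(L+2)\Big(\frac{3\epsilon}2+\frac r\epsilon\mathbb EU(x)^2\Big)+\sum_i\frac{rR^2N_i}\epsilon\mathcal I_i.
$$

**Choice of update.** Let $q_i'$ be the posterior law of $Z_{\ge i}$ given $(x,\xi)$. The expected logarithm in (4) is then $\mathcal I_i+\mathrm{KL}(\operatorname{Law}(Z_{\ge i})\,\|\,\bar q_i)\ge\mathcal I_i$. So (4) holds on average with positive slack.

Replacing $q_i'$ by $(1-\theta)q_i'+\theta\bar q_i$ lowers each logarithm by at most $-\log(1-\theta)$. For small $\theta>0$ the inequality remains strict. By continuity we may then also make $\pi$ positive. ∎

The finite system is strict, so it has a solution with rational entries. Choosing the first one in a fixed enumeration makes Algorithm 1 measurable.

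## Appendix C. Proof for Theorem 2

**Rule (3).** If $\tau_*>T$, Theorem 1 gives $|F_t-\Psi_t\circ\hat g_t|\le\beta u_t$ on $\mathcal X_T$. Therefore

$$
\mathcal R_T\le c+2\beta\sum_tu_t(x_t)\le c+2\beta\sqrt{T\sum_tu_t(x_t)^2},
$$

and (2) gives the claim. The regret of one round is at most $2\sup_x\|g(x)\|\le c$, so taking $\zeta=1/T$ also bounds the expectation.

**Algorithm 1.** Define $\tilde F_t(x)=R\,\mathbb E[\xi_t\mid\mathcal G_t,x_t=x]$. This is defined on all of $\mathcal X_T$ because $\pi$ is positive. If $c_0$ bounds $\|g(x)\|$, Assumption 1 and the choice of $R$ give

$$
|\tilde F_t(x)-F_t(x)|\le\int_{R-c_0}^\infty2e^{-u^2/(2\sigma^2)}\,du\le1/T\le\beta u_t(x).
$$

On $\{t<\tau_*\}$, Theorem 1 now shows that $\tilde F_t$ and the $t$-prefix of $z^*$ form an allowed pair in Lemma 1. Both are $\mathcal G_t$-measurable.

For $t<\tau_*$, let $\lambda_{t,i}$ be the logarithm of the factor multiplying $q_i(z^*_{\ge i})$ in round $t$. Set $\lambda_{t,i}=0$ otherwise. Define

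$$
\Phi_t=\sum_i\frac{rR^2N_i}\epsilon\Big(\log|\mathcal Z_{\ge i}|-\sum_{t'\le t}\lambda_{t',i}\Big).
$$

The variable $\Phi_{t-1}$ is $\mathcal G_t$-measurable. Also $\Phi_t\ge0$, since $q_i(z^*_{\ge i})$ starts at $1/|\mathcal Z_{\ge i}|$ and never exceeds one. On $\{t<\tau_*\}$, inequality (4) reads

$$
\mathbb E\big[\max\tilde F_t-\tilde F_t(x_t)+\Phi_t\mid\mathcal G_t\big]\le\Phi_{t-1}+(L+2)\Big(2\epsilon+\frac{4r\beta^2}\epsilon\mathbb E[u_t(x_t)^2\mid\mathcal G_t]\Big).
$$

Take expectations and sum over $t$. Discretization, clipping and the event $\{\tau_*\le T\}$ contribute at most $c$. By (1) and (2),

$$
\mathbb E\mathcal R_T\le c+\Phi_0+(L+2)\Big(2\epsilon T+\frac{4r\beta^2}\epsilon\mathbb E\sum_tu_t(x_t)^2\Big)=\tilde O(\epsilon T+Q/\epsilon)=\tilde O(\sqrt{QT}).\qquad∎
$$

## Appendix D. Proof for Theorem 3

In each construction, the noise is independent $\mathcal N(0,\sigma^2I)$ on a finite-dimensional subspace containing the values of $g$. The symbol $\epsilon$ is redefined each time. The divergence between the interaction laws under two maps $g,g'$ with the same objectives is $\mathbb E_g\sum_t\|g(x_t)-g'(x_t)\|^2/(2\sigma^2)$.

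### D.1 Testing tools

Fix a nonconstant $\varphi$ in the RKHS of $G$ with $|\varphi|\le1$.

**Sign test.** Suppose that under two equally likely hypotheses $F_t=\alpha\varphi$, with $\alpha\ge\eta>0$ under one and $\alpha\le-\eta$ under the other. Suppose also that the two laws of $x_t$ are within total variation $1/2$. At every point the two regrets sum to at least $\eta(\max\varphi-\min\varphi)$. Integrating against the minimum of the two laws shows that round $t$ has expected regret at least $c'\eta$.

**Location test.** Consider $H$ rounds with a fixed objective and disjoint sets $(C_i)_{i\in A}$, where $|A|\ge4$. Suppose that $g^i$ differs from a reference map $g^0$ only on $C_i$, and by at most $4\epsilon$ in norm. Suppose also that under $g^i$ each query outside $C_i$ has regret at least $\epsilon/4$. If $H\epsilon^2\le\sigma^2|A|/64$, then the expected regret averaged over $i$ is at least $\epsilon H/8$.

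To see this, let $T_i$ count the queries in $C_i$. Pinsker's inequality gives

$$
\mathbb E_iT_i\le\mathbb E_0T_i+H\sqrt{4\epsilon^2\mathbb E_0T_i/\sigma^2}.
$$

Since $\sum_iT_i\le H$, Jensen's inequality bounds the average of the right side by $H/4+H/4$.

**Matérn bumps.** Rescale a smooth compactly supported bump to width $h=1/\lceil n^{1/d}\rceil$. This gives $\varphi_1,\dots,\varphi_n:\mathcal X\to[0,1]$ with disjoint supports and maximum one. For integers $k\ge0$, $\|\sum_i\alpha_i\varphi_i\|_{H^k}^2\le c_kh^{d-2k}\sum_i\alpha_i^2$. Interpolating to order $\nu+d/2$ gives

$$
\Big\|\sum_i\alpha_i\varphi_i\Big\|_G^2\le cn^s\sum_i\alpha_i^2.\tag{13}
$$

### D.2 Parts 1 and 4

These are standard constructions; compare [3, 9].

For part 1, take $m_t=e_1$. The sign test with $g=\pm c'T^{-1/2}\varphi e_1$ gives regret $c'\sqrt T$. For the Matérn kernel, use the location test with $g^0=0$, $g^i=\epsilon\varphi_ie_1$, $H=T$ and $\epsilon^2=\sigma^2n/(64T)$. By (13), the norm constraint holds for $n=\lfloor c'T^{1/(s+1)}\rfloor$. The regret is at least $\epsilon T/8$.

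For part 4, take $g=\epsilon\varphi\sum_{j\le n}\omega_je_j$ with independent uniform signs $\omega_j$ and $\epsilon^2=\sigma^2n/(4T)$. Its squared norm is at most $cn^2/(Tb_n)\le\Gamma^2$. Use $n$ phases of $\lfloor T/n\rfloor$ rounds, with $m_t=e_j$ in phase $j$. Scalar feedback before that phase is independent of $\omega_j$, and within it the divergence between the two signs is at most $1/2$. The sign test gives total regret $c'\epsilon T$.

In the bounds involving $n_T$ below, we may assume that $n_T$ exceeds a large constant, since otherwise part 1 suffices. Minimality of $n_T$ then gives

$$
Tb_j\ge n_T/2\qquad(j\le n_T).\tag{14}
$$

### D.3 Part 2

Let $n\le T$ be a large even integer. Take $g=\sum_{i=1}^n\varphi_i\theta_i$, where the $\theta_i$ are independent $\mathcal N(0,(\epsilon^2/n)I)$ vectors in $n$-dimensional spaces $E_i$. We use two designs.

- **Design I.** All $\varphi_i$ equal $\varphi$. The $E_i$ are spanned by disjoint blocks of $e_1,\dots,e_{n^2}$, and $\epsilon^2=\sigma^2n/(256T)$.
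- **Design II.** The $\varphi_i$ are the Matérn bumps. Every $E_i$ is the span of $e_1,\dots,e_n$, and $\epsilon^2=\sigma^2n^2/(256T)$.

**The environment.** There are $n/2$ phases of $H=\lfloor T/n\rfloor$ rounds, after which $m_t=0$. Each phase uses one new index. At its start, compute from the earlier rounds

$$
v_i=\Big(\frac n{\epsilon^2}+\frac1{\sigma^2}\sum_t\varphi_i(x_t)^2\Big)^{-1},\qquad
\hat\theta_i=\frac{v_i}{\sigma^2}\sum_t\varphi_i(x_t)\operatorname{proj}_{E_i}y_t.
$$

In Design I, let $A$ contain only the number of the current phase. This index has $v_i\ge\epsilon^2/(2n)$.

In Design II, let $A$ contain all unused indices with $v_i\ge\epsilon^2/(2n)$. An index violates this inequality only if $\sum_t\varphi_i(x_t)^2>256T/n$. At most $n/256$ indices do so, and hence $|A|\ge n/4$.

Draw $\iota$ uniformly from $A$ and mark it as used. Throughout the phase, announce

$$
m=\omega\,\frac{\theta_\iota-\hat\theta_\iota}{\|\theta_\iota-\hat\theta_\iota\|}.
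$$

Here $\omega$ is a fresh uniform sign in Design I, and $\omega=1$ in Design II. For each fixed $g$, this is an adaptive environment.

**The conditional law.** Let $\mathcal S$ consist of the history before the phase, together with the previously used indices, signs and vectors $\theta_i$. The earlier objectives are determined by these quantities. The unused vectors therefore enter the likelihood only through

$$
\prod_t\exp\Big(-\frac1{2\sigma^2}\Big\|y_t-\sum_i\varphi_i(x_t)\theta_i\Big\|^2\Big).
$$

Cross terms between different indices vanish, by orthogonality in Design I and by disjoint supports in Design II. Given $\mathcal S$, the unused $\theta_i$ are thus independent with laws $\mathcal N(\hat\theta_i,v_iI)$.

An isotropic Gaussian vector has a uniform direction, independent of its length. So the phase can equivalently be generated as follows.

1. Draw $\theta^0$ from the conditional law of $\theta$ given $\mathcal S$, and put $\rho_i=\|\theta_i^0-\hat\theta_i\|$.
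2. Independently draw $\iota$, $\omega$ and a uniform unit vector $m\in E_\iota$. In both designs the space $E_\iota$ is deterministic.
3. Set $\theta_\iota=\hat\theta_\iota+\omega\rho_\iota m$, and $\theta_i=\theta_i^0$ for $i\ne\iota$.

**A likely event.** Let $\mathcal E$ be the event that

$$
|\langle m,\theta_i^0\rangle|\le\frac\epsilon8\ \ (i\le n),\qquad
|\langle m,\hat\theta_i\rangle|\le\frac\epsilon8\ \text{ and }\ \frac\epsilon2\le\rho_i\le2\epsilon\ \ (i\in A).
$$

The vector $\theta^0$ has the prior law and is independent of $m$, so $\mathbb E\langle m,\theta_i^0\rangle^4\le3\epsilon^4/n^2$. Conditional Jensen gives the same bound for $\mathbb E[\mathbf 1_{\{i\in A\}}\langle m,\hat\theta_i\rangle^4]$. For $i\in A$, the variable $\rho_i^2$ is conditionally $v_i\chi_n^2$, with $nv_i\in[\epsilon^2/2,\epsilon^2]$. Markov's inequality and chi-squared tails give

$$
\mathbb P(\mathcal E^c)\le c/n+2ne^{-c'n}\le1/2
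$$

for large $n$.

**Regret in one phase.** Condition on $(\mathcal S,\theta^0,m)$ in $\mathcal E$.

In Design I, $F_t=(\langle m,\hat\theta_\iota\rangle+\omega\rho_\iota)\varphi$. The coefficient has sign $\omega$ and magnitude at least $3\epsilon/8$. The two possible maps differ by at most $4\epsilon$, so their divergence over the phase is at most $8H\epsilon^2/\sigma^2\le1/32$. The sign test applies.

In Design II, the map for $\iota=i$ differs from $g^0=\sum_j\varphi_j\theta_j^0$ only on the support of $\varphi_i$, and by at most $2\rho_i\le4\epsilon$. Its objective is at least $3\epsilon/8$ at the peak of $\varphi_i$ and at most $\epsilon/8$ outside that support. Also $H\epsilon^2\le\sigma^2n/256\le\sigma^2|A|/64$. The location test applies.

In either design, summing over phases gives expected regret at least $c'\epsilon T$ under the prior, with $c'$ independent of $n$.

**The norm constraint.** Let $\Sigma=\sum_i\|\theta_i\|^2\sim(\epsilon^2/n)\chi^2_{n^2}$. Then $\mathbb E\Sigma=n\epsilon^2$, and Chebyshev's inequality gives $\mathbb P(\Sigma>2n\epsilon^2)\le2/n^2$. Since $\mathcal R_T\le2T\sqrt\Sigma$, this event contributes at most $2\epsilon T\sqrt{2/n}$ to the expected regret. For large $n$, some fixed $\theta$ with $\Sigma\le2n\epsilon^2$ therefore has expected regret at least $c'\epsilon T$.

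In Design I, its squared RKHS norm is at most $c\Sigma/b_{n^2}\le cn^2/(Tb_{n^2})$. By (14), this is at most $\Gamma^2$ for $n=2\lfloor c'\sqrt{n_T}\rfloor$. The regret is at least $c'n_T^{1/4}\sqrt T$.

In Design II, (13) bounds the squared norm by $cn^s\Sigma/b_n\le cn^{s+a+3}/T$. Take $n=2\lfloor c'T^{1/(s+a+3)}\rfloor$. The regret is at least $c'n\sqrt T$, as claimed.

### D.4 Part 3

Let $n=\lfloor c'n_T\rfloor$, $k=\lfloor e^{n/16}\rfloor$ and $\epsilon^2=\sigma^2n/(32T)$. Two independent normalized sign vectors in $\mathbb R^n$ have absolute inner product above $1/2$ with probability at most $2e^{-n/8}$. By a union bound, the span of $e_1,\dots,e_n$ contains unit vectors $v_1,\dots,v_k$ with $|\langle v_i,v_j\rangle|\le1/2$ for $i\ne j$.

Take $g=\omega\epsilon\varphi v_\iota$ with an independent uniform sign $\omega$ and uniform index $\iota$. By (14), its squared norm is at most $cn/(Tb_n)\le\Gamma^2$.

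Give the learner $T$ independent samples of $\mathcal N(\omega\epsilon v_\iota,\sigma^2I)$ in advance. These suffice to simulate the interaction: multiply the $t$-th sample by $\varphi(x_t)$ and add Gaussian noise of variance $\sigma^2(1-\varphi(x_t)^2)$.

We now use a soft-covering argument in the spirit of [23]. Let $\Lambda_i^\pm$ be the likelihood ratio of the samples with mean $\pm\epsilon v_i$ against pure noise. Its second moment under pure noise is $e^{T\epsilon^2/\sigma^2}=e^{n/32}$. Flip each $v_i$ by an independent uniform sign $\varsigma_i$. The total variation between the hypotheses $\omega=\pm1$ has mean

$$
\frac12\,\mathbb E_\varsigma\mathbb E_0\Big|\frac1k\sum_i\varsigma_i(\Lambda_i^+-\Lambda_i^-)\Big|\le\frac12\sqrt{2e^{n/32}/k}\le\frac12
$$

for large $n$. Fix flips for which it is at most $1/2$. With the flipped vectors, define

$$
\Psi(y)=\frac12\Big(\max_i\langle v_i,y\rangle+\min_i\langle v_i,y\rangle\Big).
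$$

This function is 1-Lipschitz, satisfies $\Psi(\alpha y)=\alpha\Psi(y)$ for all real $\alpha$, and has $\Psi(v_i)\ge1/4$. Thus $F_t=\omega\epsilon\Psi(v_\iota)\varphi$, and the sign test gives regret at least $c'\epsilon T\ge c'\sqrt{n_TT}$. ∎
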